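# Learning Prediction Intervals in Polynomial Time: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of learning a prediction interval that has guaranteed coverage and competes in expected width with a hypothesis class. Existing guarantees of this kind require the global solution of a nonconvex program. For any class contained in a kernel ball of radius $B$, we give an approximation scheme that allows arbitrary covariate distributions and arbitrary misspecification. Under regularity conditions on the noise that involve no smoothness in the covariates, its excess width over the best possible interval is at most $1+\eta$ times that of the class, plus $\varepsilon$. The running time is $(2B)^{O(\eta^{-1/2})}\mathrm{poly}(1/\varepsilon)$, and the sampling error has the minimax order $n^{-2/5}$. We show that the exponent $\eta^{-1/2}$ is necessary for statistical query algorithms, and for all algorithms if sparse noisy parity is hard. We also determine the cost without regularity and, up to a logarithm in the exponent, for arbitrary distributions.

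## 1 Introduction

A prediction interval (PI) should contain the outcome with a prescribed probability and be as narrow as this allows. Chen et al. (2021) study this task as a constrained optimization problem: minimize the expected width over a class $\mathcal H$, subject to an overall coverage rate. They prove that the empirical optimum, computed with a safety margin, attains the coverage with high confidence and nearly attains the best width $R^*(\mathcal H)$ in the class.

That optimum solves a nonconvex program, and the surrogate losses used in practice need not target it. For example, without covariates, the loss in their experiments balances the expected overshoots at the two endpoints, whereas the shortest interval balances the two density values. These requirements generally differ under skewed noise. We therefore ask how much of the joint coverage-width guarantee an efficient learner can retain. We answer this for classes contained in a kernel ball of radius $B$, through two results.

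**An Approximation Scheme with Guaranteed Coverage.** Let $R^*$ be the best width among all PIs. For each sufficiently large integer $k$, our algorithm runs in time polynomial in $n$ and $k$, attains the target coverage with high confidence, and has width at most
$$R^*(\mathcal H)+\frac{C}{k^2}\big(R^*(\mathcal H)-R^*+\rho\big)+(CB)^{4k}n^{-2/5}.$$
Here the conditional densities are Lipschitz in the outcome, and $\rho$ is the fraction of covariates at which the optimal interval is degenerate or poorly identified. Thus the price of efficiency is an arbitrarily small fraction of the misspecification. When $R^*(\mathcal H)=R^*$ and $\rho=0$, a constant $k$ suffices. The conditional density may depend on the covariates so irregularly that it cannot be estimated.

**Matching Computational and Statistical Limits.** The table gives the worst-case excess over $R^*(\mathcal H)$ at cost $B^{\Theta(k)}$, apart from sampling error. The lower bounds apply to PIs of any form. We also show that the rate $n^{-2/5}$ cannot be improved with unlimited computation.

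| Conditional distributions | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $O(\log k/k)$ | $\Omega(1/k)$ |
| Lipschitz densities | $O(1/k^2)$ | $\Omega(1/k^2)$, even if $R^*(\mathcal H)=R^*$ |
| Lipschitz densities, $\rho=0$ | $O\big((R^*(\mathcal H)-R^*)/k^2\big)$ | $\Omega\big((R^*(\mathcal H)-R^*)/k^2\big)$ |

## 2 Related Work

We discuss work on short prediction sets, followed by the sources of our techniques.

**Direct Width Minimization.** Training intervals for width and coverage goes back at least to Khosravi et al. (2010); see also Pearce et al. (2018) and Rosenfeld et al. (2018). The statistical theory builds on minimum volume sets (Scott and Nowak, 2006) and has been extended by Bai et al. (2022), Kiyani et al. (2024) and Le Bars and Humbert (2025). The width bounds in this line of work presuppose a solution of the empirical optimization problem, which is approximated in practice by gradient methods. Braun et al. (2026) pursue direct volume minimization for conditional coverage.

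**Efficient Algorithms.** Plug-in methods approach the optimal width when the conditional distribution is estimated well (Lei and Wasserman, 2014; Izbicki et al., 2022). The closest computational results are those of Gao et al. (2025a,b). Without covariates, they give a dynamic program for unions of intervals and approximation algorithms for high-dimensional confidence sets. Their guarantee with covariates requires an accurate estimate of the conditional distribution function. We know of no earlier approximation scheme, or matching lower bound, for the problem of Chen et al. (2021).

**Techniques.** Our algorithm is a form of kernel defensive forecasting (Vovk, 2007; Dwork et al., 2024), with an inner no-regret loop as in Noarov et al. (2023). Deriving decision guarantees from tests that a forecast passes is due to Gopalan et al. (2023). The coverage update is of the type introduced by Gibbs and Candès (2021). Polynomial approximation in a kernel space is a standard route to additive guarantees (Shalev-Shwartz et al., 2011), and Theorem 4.4 below combines these known ideas. Daniely (2015) obtains a multiplicative scheme for halfspaces under the uniform distribution by joining polynomial approximation with localization. Our main new step is Lemma 5.1, which localizes the approximation error without any condition on the covariates. The computational lower bounds use the parity method of Blum et al. (1994) and Klivans and Kothari (2014).

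## 3 PI Learning as a Computational Problem

We observe $n$ independent copies of $(X,Y)\sim\pi$, where $X$ lies in an arbitrary space and $Y\in[0,1]$. We identify a closed interval with a point $z=(l,u)$ of $\mathcal Z=\{0\le l\le u\le1\}$, and write
$$w(z)=u-l,\qquad F_f(z)=\int_l^u f(y)\,dy .$$
A PI $J$ assigns an interval to each $x$, possibly using independent randomness. Its width and miscoverage are
$$W(J)=\mathbb E\,w(J(X)),\qquad M(J)=\mathbb P(Y\notin J(X)).$$
For a learned PI, both are conditional on the training run.

Let $\phi$ map covariates into the unit ball of a Hilbert space, with computable inner products. For $B\ge1$ and $\alpha\in(0,1)$, set
$$\mathcal H=\{h=\langle\theta,\phi(\cdot)\rangle:\ \|\theta\|\le B,\ 0\le h\le 1\},$$
$$R^*(\mathcal H)=\inf\{W([L,U]):\ L,U\in\mathcal H,\ L\le U,\ M([L,U])\le\alpha\}.\tag{3.1}$$
We assume that (3.1) is feasible. Let $R^*$ be the same infimum over all PIs.

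**Assumption 1.** For every $x$, the conditional density $p(\cdot|x)$ exists and is $\Lambda$-Lipschitz on $[0,1]$.

The optimal width over all PIs is convex and nonincreasing in $\alpha$, because PIs can be mixed. Let $-\lambda^*\le0$ be any subgradient at $\alpha$, and define
$$R_x(z)=w(z)+\lambda^*\,\mathbb P(Y\notin z\mid X=x).$$
The infimum of $W+\lambda^*(M-\alpha)$ over all PIs is $R^*$. Minimizing pointwise therefore gives
$$\mathcal E(J):=\mathbb E\big[R_X(J(X))-\min_z R_X(z)\big]=W(J)-R^*+\lambda^*(M(J)-\alpha).\tag{3.2}$$
In particular, $\mathcal E(J)\le W(J)-R^*$ whenever $M(J)\le\alpha$.

**Definition 3.1.** A *$\kappa$-box* for a density $p$ is a product $I_1\times I_2\subset\mathcal Z$ of two disjoint intervals, with $p'\ge\kappa$ a.e. on $I_1$ and $p'\le-\kappa$ a.e. on $I_2$. A covariate $x$ is *$\kappa$-regular* if some $\kappa$-box for $p(\cdot|x)$ contains every $z$ with $R_x(z)<\min R_x+\kappa$. We write $\rho$ for the probability that $X$ is not $\kappa$-regular.

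For example, $x$ is regular if $p(\cdot|x)$ is unimodal and has slopes bounded away from zero near its two crossings of the level $1/\lambda^*$. Skewed and multimodal densities are allowed. The definition does not involve $\mathcal H$ or the way $p(\cdot|x)$ varies with $x$.

## 4 Joint Coverage-Width Guarantees in Polynomial Time

The results in this section concern Algorithm 1 and its histogram variant, both described in Section 5. Their output is a randomized PI $\hat J$. Throughout, $\beta\in(0,1)$ and $\nu=\log(4/\beta)$.

**Theorem 4.1 (Coverage and running time).** For every $\pi$, $n$ and $k$, both variants satisfy $M(\hat J)\le\alpha$ with probability at least $1-\beta/4$. Training and prediction use $\mathrm{poly}(n,k)$ arithmetic operations, kernel evaluations and convex quadratic programs of size $\mathrm{poly}(n,k)$.

**Theorem 4.2 (Joint guarantee).** Suppose Assumption 1 holds and fix $\kappa>0$. There are constants $C$ and $k_0$, depending only on $(\alpha,\Lambda,\kappa)$, such that the following holds for every $k\ge k_0$. With probability at least $1-\beta$, Algorithm 1 satisfies $M(\hat J)\le\alpha$ and
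$$W(\hat J)\le R^*(\mathcal H)+\frac{C}{k^2}\big(R^*(\mathcal H)-R^*+\rho\big)+(CB)^{4k}\Big(\frac{\nu}{n}\Big)^{2/5}.\tag{4.1}$$

The algorithm does not need to know $B$, $\kappa$, $\rho$ or $\lambda^*$. Since $R^*(\mathcal H)-R^*+\rho\le2$, Assumption 1 alone gives an additive error of order $k^{-2}$. Taking $k$ of order $\eta^{-1/2}$ and $n\ge(CB)^{10k}\varepsilon^{-5/2}\nu$ gives the following.

**Corollary 4.3 (Approximation scheme).** Suppose also that $\rho=0$, and let $\eta,\varepsilon\in(0,1]$. With $(2B)^{O(\eta^{-1/2})}\mathrm{poly}(1/\varepsilon,\nu)$ samples and time, one obtains, with probability at least $1-\beta$,
$$M(\hat J)\le\alpha,\qquad W(\hat J)-R^*\le(1+\eta)\big(R^*(\mathcal H)-R^*\big)+\varepsilon .$$
If $R^*(\mathcal H)=R^*$, then width $R^*+\varepsilon$ is attained in time $\mathrm{poly}(B,1/\varepsilon,\nu)$.

Without any density, an additive scheme remains available.

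**Theorem 4.4 (Arbitrary distributions).** For every $\pi$ and $k\ge1$, with probability at least $1-\beta$, the histogram variant satisfies $M(\hat J)\le\alpha$ and
$$W(\hat J)\le R^*(\mathcal H)+\frac{C\log(2k)}{k}+(CB)^{4k}\sqrt{\nu/n},$$
where $C$ depends only on $\alpha$.

We illustrate the size of $B$ with three classes.

**Linear Hypothesis.** On $[-1,1]^d$, take $\phi(x)=(1,x/\sqrt d)/\sqrt2$. An affine function with values in $[0,1]$ has a slope vector of $\ell_1$-norm at most $1/2$. Hence $B=\sqrt{d+2}$ covers all such functions.

**Regression Tree.** On $\{0,1\}^d$, let $\phi$ list all conjunctions of at most $D$ literals, divided by $(d+1)^{D/2}$. Then $B=(2d+2)^{D/2}$ covers every tree of depth $D$ with leaf values in $[0,1]$, and every average of such trees.

**Neural Network.** Taking $\phi$ to be the normalized last hidden layer of a separately trained network gives guarantees against all output layers in $\mathcal H$. We make no claim about optimizing the hidden layers.

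## 5 Data-Driven Forecast Calibration

The algorithm forecasts a density and reports the interval that is optimal for that forecast. The forecast need not be accurate. It only has to pass certain tests, which we now describe.

Divide $[0,1]$ into $k^2$ equal *cells*, and call an interval with endpoints on cell boundaries a *grid interval*. For $\delta\in(0,1]$, let $K(v,\cdot)$ be the uniform density on $[v-\delta,v+\delta]\cap[0,1]$. Define
$$\psi(z,y)=\big(\mathbf 1\{y\in z\},\ K(l,y),\ K(u,y),\ (\mathbf 1\{y\in\text{cell }j\})_{j\le k^2}\big),\qquad \Phi(x,z)=\big(\tfrac12(1,l,u,\phi(x))\big)^{\otimes4k}.$$
We have $\|\Phi\|\le1$, and an inner product of two values of $\Phi$ needs one kernel evaluation.

The forecasts lie in the polytope $\mathcal P$ of $\Lambda$-Lipschitz functions $f:[0,1]\to[0,1+\Lambda]$ that are linear between multiples of $1/n$. They need not integrate to one.

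> **Algorithm 1: PI Learning by Forecast Calibration**
>
> **Input:** Data $(X_i,Y_i)_{i\le n}$ and parameters $\alpha,\beta,k,\Lambda$.
>
> **1.** Set $t=(2/\alpha+\sqrt\nu)/\sqrt n$. If $t\ge\alpha$, output $[0,1]$. Otherwise set $\delta=(\nu/n)^{1/5}$, $S_0=0$ and $\lambda_1=0$, and run Steps 2 and 3 for $i=1,\dots,n$.
>
> **2.** Define a randomized rule $J_i(x)$. If $\lambda_i\ge1/\alpha$, it returns $[0,1]$. Otherwise put
> $$N_{i-1}=\sqrt{n/\delta+\|S_{i-1}\|^2},\qquad g(z,y)=\langle S_{i-1},\Phi(x,z)\otimes\psi(z,y)\rangle/N_{i-1}.$$
> Run $n^2$ steps of projected online gradient ascent on $\mathcal P$. At each step, the current forecast $f$ selects $z\in\arg\min_{\mathcal Z}(w-\lambda_iF_f)$, and the ascent is applied to the linear map $\tilde f\mapsto\int g(z,y)\tilde f(y)\,dy$. Return the interval and forecast of a uniformly random step.
>
> **3.** Obtain $(z_i,f_i)$ from $J_i(X_i)$ and set $e_i=\mathbf 1\{Y_i\notin z_i\}$. Let $\xi_i=0$ if $\lambda_i\ge1/\alpha$, and otherwise
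> $$\xi_i=\lambda_i\,\Phi(X_i,z_i)\otimes\Big(\psi(z_i,Y_i)-\int\psi(z_i,y)f_i(y)\,dy\Big).$$
> Update $S_i=S_{i-1}+\xi_i$ and $\lambda_{i+1}=\max\{0,\lambda_i+(e_i-\alpha+t)/\sqrt n\}$.
>
> **Output:** The PI $\hat J$ that draws $i$ uniformly from $\{1,\dots,n\}$ and reports the interval of $J_i(x)$.

The inner step size is specified in the proof of Lemma A.4. The *histogram variant* sets $\delta=1$, uses only grid intervals, and takes $\mathcal P$ to be the densities that are constant on cells. It also replaces each outcome by a uniform draw from a cell containing it.

Call $T(z,z',y)=\Pi(z,z')\cdot\psi(z,y)$ an *admissible test* if every coordinate of $\Pi$ is a polynomial of degree at most $4k$, bounded by $1$ in absolute value on $\mathcal Z^2$. The algorithm keeps $\|S_n\|$ small. Consequently, its forecasts agree with the data, on average, on any such test evaluated at a competitor $z'=(L(x),U(x))$. The next lemma turns this agreement into a width guarantee.

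**Lemma 5.1 (Localized polynomial test).** There is an admissible test $T$ with the following property. Let $p$ be a $\Lambda$-Lipschitz density, $f\in\mathcal P$, $\lambda\in[0,1/\alpha]$, $z\in\arg\min(w-\lambda F_f)$ and $z'\in\mathcal Z$. Then
$$w(z)-w(z')+\lambda\big(F_p(z')-F_p(z)\big)\le\lambda\int T(z,z',y)\,(p-f)(y)\,dy+C\delta^2+\frac{C}{k^2},$$
where $C=C(\alpha,\Lambda,\kappa)$. The last term can be omitted if $z$ and $z'$ lie in a common $\kappa$-box for $p$.

Approximating the indicator of $z'$ by a polynomial incurs an error at every covariate, so this alone cannot give consistency at a fixed degree. Our test instead uses a tangent approximation when $z'$ is near $z$, and a smoothed indicator when it is far. The two are blended so that, inside a box, the curvature of $F_p$ pays for the entire smoothing error. By (3.2), the probability of leaving the box is in turn controlled by the excess width.

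## 6 Lower Bounds

A statistical query (SQ) algorithm of tolerance $\vartheta$ accesses $\pi$ through expectations of $[-1,1]$-valued functions, each answered to within $\vartheta$ (Kearns, 1998).

In the *$k$-sparse noisy parity problem*, one observes uniform points $x\in\{\pm1\}^d$ with labels. The task is to decide whether the labels are independent fair signs, or equal $\chi_A(x)=\prod_{j\in A}x_j$ for an unknown $k$-set $A$, flipped with probability $1/4$. This is conjectured to require time $d^{\Omega(k)}$; see Valiant (2015) for algorithms.

**Theorem 6.1 (Computational lower bounds).** Let $\alpha\le1/4$, let $k$ be a positive multiple of $4$, and let $d\ge k^2$. Take $X$ uniform on $\{\pm1\}^d$, $\phi(x)=(1,x/\sqrt d)/\sqrt2$ and $B=\sqrt d$. There are three families of distributions, with gaps $\gamma$, such that:

- **(a)** $\gamma=1/(500k)$, the conditional densities are bounded by $9$, and $R^*(\mathcal H)=R^*$.
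- **(b)** $\gamma=1/(500k^2)$, Assumption 1 holds with $\Lambda=64$, and $R^*(\mathcal H)=R^*$.
- **(c)** $\gamma=1/(500k^2)$, Assumption 1 holds with $\Lambda=64$, and $\rho=0$ for $\kappa=\min\{\alpha,1/256\}$.

Suppose that, on every member of one family, a learner returns with probability above $1/2$ a PI with $M\le\alpha$ and $W\le R^*(\mathcal H)+\gamma/2$.

1. If it makes $q$ statistical queries of tolerance $\vartheta\le\alpha\gamma/4$, then $(q+1)/\vartheta^2\ge B^k/2$.
2. If it uses samples, and trains and predicts in time $\mathsf T$, then $k$-sparse noisy parity can be decided with constant advantage in time $\mathsf T\cdot\mathrm{poly}(d,1/\alpha)$.

Family (c), with $\eta=\varepsilon=\gamma/4$, shows that the exponent $\eta^{-1/2}$ in Corollary 4.3 is necessary. In particular, width $R^*(\mathcal H)+\varepsilon$ is out of reach in time $\mathrm{poly}(B,1/\varepsilon)$ in these models, even for linear endpoints and regular noise. Family (b) shows that $\rho$ cannot be removed from (4.1). Family (a) matches Theorem 4.4 up to the logarithm.

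**Theorem 6.2 (Statistical lower bound).** For $\alpha\le1/4$ there are $c,\kappa>0$ with the following property. For every sufficiently large $n$, there is a feature map and a family of distributions with $B=2$, $\Lambda=5$, $\rho=0$ and $R^*(\mathcal H)=R^*$. For every learner, on some member of this family, with probability at least $1/3$,
$$M(\hat J)>\alpha\quad\text{or}\quad W(\hat J)\ge R^*(\mathcal H)+c\,n^{-2/5}.$$

## 7 Conclusion

For kernel classes, coverage can always be guaranteed efficiently, while the attainable width obeys a sharp tradeoff between time and approximation. Under regular noise, the loss from efficient computation is proportional to the misspecification of the class.

The results have limits. Our PIs are randomized, outcomes and competing endpoints are bounded, and the polynomials in the running time are large. We have not tested the algorithm empirically. A factor $\log k$ remains between the bounds for arbitrary distributions.

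## Appendix A: Technical Proofs

The constant $C$ may change from line to line. It is universal in Lemmas A.1–A.3, and otherwise depends only on the parameters allowed in the result being proved.

### A.1 Proofs for Results in Section 5

We first collect three facts about polynomials. They use classical Fejér, Jackson and Chebyshev kernels, and the correspondence between the sphere and the simplex (see Xu, 1998).

**Lemma A.1.** For each $j\ge1$ there is a polynomial $\omega_j$ of degree $j-1$, with $\omega_1\equiv1$, such that on $[0,1]$
$$\frac1{1+4j^2s}\le\omega_j(s)\le\min\Big\{1,\frac3{j^2s}\Big\}.$$

*Proof.* Write $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and set
$$\omega_j(s)=\frac{\sum_{m=1}^j\sin^2(m\theta)}{\sin^2\theta\,\sum_{m=1}^jm^2}.$$
This is a polynomial in $s$ of degree $j-1$. The upper bounds follow from $|\sin m\theta|\le\min\{m\sin\theta,1\}$. The lower bound is equivalent to $1-\omega_j\le4j^2s\omega_j$.

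If $j\theta>\pi/2$, then $1/\sin\theta\le j$, so
$$\sum_{m=1}^j\sin^2(m\theta)=\frac{2j+1}4-\frac{\sin((2j+1)\theta)}{4\sin\theta}\ge\frac j4 .$$
Hence $4j^2s\omega_j\ge1$.

If $j\theta\le\pi/2$, then $\sin(m\theta)/(m\sin\theta)\ge\max\{2/\pi,\,1-(j\theta)^2/6\}$. Hence $\omega_j\ge1/4$ and $1-\omega_j\le(j\theta)^2/3\le j^2s$, which suffices. ∎

**Lemma A.2.** For each of the following requirements, there are random grid intervals $V=V(z')$, $z'\in\mathcal Z$, that satisfy it and for which every probability $\mathbb P(V=v)$ is a polynomial in $z'$ of degree at most $2k$.

- **(a)** $|\mathbb EV-z'|\le C/k^2$ and $\mathbb E|V-z'|^2\le C/k^2$.
- **(b)** $\mathbb E\,w(V)\le w(z')+C\log(2k)/k$, and with probability at least $1-1/k$ the interval $V$ contains every closed cell that meets $z'$.

*Proof.* For $z'=(l',u')$, consider the unit vector $a=(\sqrt{l'},\sqrt{u'-l'},\sqrt{1-u'})$. Given a polynomial $Q\ge0$ on $[0,1]$, draw $\zeta$ from the unit sphere of $\mathbb R^3$ with density proportional to $Q(s)$, where
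$$s=(1-\langle a,\zeta\rangle)/2=|\zeta-a|^2/4.$$
Under the uniform law on the sphere, $s$ is uniform on $[0,1]$, so the normalizing constant does not depend on $a$. Put $V_0=(\zeta_1^2,\,1-\zeta_3^2)\in\mathcal Z$.

The law of $V_0$ is unchanged if we average the density over sign changes of the coordinates of $\zeta$. The averaged density is a polynomial in $a$ that is even in each coordinate. It is therefore a polynomial in $z'$ of degree at most $(\deg Q)/2$. This proves the polynomial property for any fixed grid-valued function of $V_0$, provided $\deg Q\le4k$.

For (a), take $Q=\omega_k^3$. Lemma A.1 gives $\int_0^1Q\ge1/(32k^2)$ and $\int_0^1sQ\le C/k^4$, so $\mathbb Es\le C/k^2$. Rotational symmetry gives $\mathbb E\zeta=(1-2\mathbb Es)a$. Both bounds for $V_0$ now follow from
$$\zeta_m^2-a_m^2=2a_m(\zeta_m-a_m)+(\zeta_m-a_m)^2.$$
Rounding both endpoints down to multiples of $k^{-2}$ preserves them.

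For (b), let $\epsilon=2\log(2k)/k$. If $\epsilon>1/2$, take $V=[0,1]$. Otherwise take $Q(s)=\mathrm T_k(1+4\epsilon^2-2s)^2$, where $\mathrm T_k$ is the Chebyshev polynomial. Then $Q\le1$ for $s\ge2\epsilon^2$, while $Q\ge(1+2\epsilon)^{2k}/4\ge4k^4$ for $s\le\epsilon^2$. Hence
$$\mathbb P(s\ge2\epsilon^2)\le1/(4k^4\epsilon^2)\le1/k.$$
Outside this event, each endpoint of $V_0$ is within $6\epsilon$ of the corresponding endpoint of $z'$. Obtain $V$ by enlarging $V_0$ by $6\epsilon+k^{-2}$ on each side, rounding outward and intersecting with $[0,1]$. ∎

**Lemma A.3.** Let $T$ be admissible, and let $L\le U$ belong to $\mathcal H$. There is a vector $\Theta$ with $\|\Theta\|\le(CB)^{4k}$ such that
$$T\big(z,(L(x),U(x)),y\big)=\langle\Theta,\Phi(x,z)\otimes\psi(z,y)\rangle .$$

*Proof.* The set $\mathcal Z^2$ contains the cube $([0,\frac12]\times[\frac12,1])^2$. Expand a coordinate of $\Pi$ in the product Chebyshev basis of this cube. There are at most $(4k+1)^4$ terms, each with coefficient at most $16$ in absolute value. The monomial coefficients of each basis polynomial have absolute sum at most $C^k$, so the same holds for the coordinate of $\Pi$, with a larger $C$.

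Each of $1,l,u,L(x),U(x)$ is a linear functional of $\frac12(1,l,u,\phi(x))$ with norm at most $2B$. A monomial of degree at most $4k$ is thus a linear functional of $\Phi(x,z)$ with norm at most $(2B)^{4k}$. Summing over the monomials and the $k^2+3$ coordinates proves the claim. ∎

**Proof of Lemma 5.1.** Let $j=\max\{1,\lfloor c_0k\rfloor\}$, with $c_0\in(0,1]$ chosen below. Put $s=|z'-z|^2/2\in[0,1]$ and $\omega=\omega_j(s)$, and take $V$ from Lemma A.2(a). Define
$$T(z,z',y)=\omega\big[(u'-u)K(u,y)-(l'-l)K(l,y)\big]+(1-\omega)\big[\mathbb P(y\in V)-\mathbf 1\{y\in z\}\big].$$
Away from cell boundaries, $\mathbb P(y\in V)$ is a combination of cell indicators whose coefficients are polynomials in $z'$ with values in $[0,1]$. Since $\omega$ has degree at most $2k-2$ in $(z,z')$, the test is admissible.

Replacing the window averages in $\int Tf$ by point values gives
$$T^\circ[f]=\omega\,\nabla F_f(z)\cdot(z'-z)+(1-\omega)\big(\mathbb EF_f(V)-F_f(z)\big).$$
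For both $p$ and $f$, a window average is within $\Lambda\delta$ of the point value. Since $|l'-l|+|u'-u|\le2\sqrt s$,
$$\Big|T^\circ[p]-T^\circ[f]-\int T(p-f)\Big|\le4\omega\Lambda\delta\sqrt s\le\frac{\omega\kappa s}2+\frac{8\Lambda^2\delta^2}\kappa.\tag{A.1}$$

The point $z$ minimizes the continuously differentiable function $w-\lambda F_f$ on the convex set $\mathcal Z$. First-order optimality and global optimality give, respectively,
$$\lambda\nabla F_f(z)\cdot(z'-z)\le w(z')-w(z),\qquad\lambda\big(F_f(V)-F_f(z)\big)\le w(V)-w(z).$$
By Lemma A.2(a), for a constant $C_1=C_1(\Lambda)$,
$$\lambda T^\circ[f]\le w(z')-w(z)+C_1(1-\omega)/k^2.\tag{A.2}$$

The gradient of $F_p$ is bounded and $\Lambda$-Lipschitz. Lemma A.2(a) therefore also gives $\mathbb EF_p(V)\ge F_p(z')-C_1/k^2$, after enlarging $C_1$. Let
$$D=F_p(z')-F_p(z)-\nabla F_p(z)\cdot(z'-z)=\int_u^{u'}\big(p(y)-p(u)\big)dy-\int_l^{l'}\big(p(y)-p(l)\big)dy .$$
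Then
$$F_p(z')-F_p(z)\le T^\circ[p]+\omega D+C_1(1-\omega)/k^2.\tag{A.3}$$

By (A.1)–(A.3), the left side in the lemma is at most $\lambda\int T(p-f)+C\delta^2+r$, where
$$r=\lambda\omega(D+\kappa s/2)+C_1(1+\lambda)(1-\omega)/k^2 .$$
In general, $D\le\Lambda s$ and $\omega s\le3/j^2$. Since $j\ge c_0k/2$, this gives $r\le C/k^2$.

Now suppose that $z$ and $z'$ lie in a common $\kappa$-box. Then $D\le-\kappa s$ and $w(z)>0$. Comparing $z$ with an interval of width zero gives
$$w(z)\le\lambda F_f(z)\le\lambda(1+\Lambda)w(z),$$
so $1+\lambda\le(2+\Lambda)\lambda$. If $j=1$, then $\omega=1$ and $r\le0$. Otherwise $j\le c_0k$, and $1-\omega\le4j^2s\omega$ yields
$$r\le\lambda\omega s\big(-\kappa/2+4C_1(2+\Lambda)c_0^2\big).$$
This is nonpositive for a sufficiently small $c_0=c_0(\Lambda,\kappa)$. ∎

### A.2 Proofs for Results in Section 4

If $t\ge\alpha$, the output $[0,1]$ has full coverage, and the sampling terms in Theorems 4.2 and 4.4 exceed $1$ for a large enough $C$. We therefore assume $t<\alpha$, which implies $1\le\nu\le n\delta$. In Theorem 4.4 we may likewise assume $k\le\sqrt n$.

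Write $\mathbb E_i$ for expectation given the first $i-1$ rounds, and put $W_i=W(J_i)$ and $M_i=M(J_i)$. Their averages over $i$ are $W(\hat J)$ and $M(\hat J)$. For the histogram variant, $p$ and $M_i$ refer to the resampled outcome. This only overestimates miscoverage, because a grid interval containing the resampled outcome almost surely contains the original one.

**Proof of Theorem 4.1.** The multiplier increases by at most $1$ in a round, and it decreases when $\lambda_i\ge1/\alpha$. Hence $\lambda_i\le2/\alpha$ for all $i$. The update gives
$$\sum_i(e_i-\alpha+t)\le\sqrt n\,\lambda_{n+1}\le2\sqrt n/\alpha .$$
By the Azuma–Hoeffding inequality, $\sum_i(M_i-e_i)\le\sqrt{n\nu}$ with probability at least $1-\beta/4$. The choice of $t$ then gives $M(\hat J)\le\alpha$.

The vector $S_i$ is stored as a sum of at most $n$ tensors, so its inner products need only kernel evaluations. All integrands are piecewise linear. To minimize $w-\lambda F_f$, it suffices to examine endpoints that are breakpoints of $f$ or isolated solutions of $\lambda f=1$. Each projection onto $\mathcal P$ is a convex quadratic program. This proves the bound on running time. ∎

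We need one more consequence of the update. Summing
$$\lambda_{i+1}^2\le\lambda_i^2+2\lambda_i(e_i-\alpha+t)/\sqrt n+1/n$$
gives $\sum_i\lambda_i(e_i-\alpha+t)\ge-\sqrt n/2$. Apply Azuma–Hoeffding to $\sum_i\lambda_i(M_i-e_i)$. With probability at least $1-\beta/4$,
$$\frac1n\sum_i\lambda_i(M_i-\alpha)\ge-C\sqrt{\nu/n}.\tag{A.4}$$

**Lemma A.4.** Consider Algorithm 1 under Assumption 1, or the histogram variant under any $\pi$. For every fixed $\Theta$, with probability at least $1-\beta/2$,
$$\frac1n\sum_i\mathbb E_i\langle\Theta,\xi_i\rangle\le C\|\Theta\|\sqrt{\frac\nu{n\delta}} .$$

*Proof.* We use two standard results.

- On a convex set of diameter at most $D_0$, with linear rewards whose gradients have norm at most $G_0$, $n^2$ steps of projected gradient ascent with step size $D_0/(G_0n)$ have average regret at most $D_0G_0/n$ (Zinkevich, 2003).
- A sum of $n$ martingale differences, bounded by $b$ and with conditional variances at most $v$, exceeds $\sqrt{2nv\nu}+b\nu$ with probability at most $e^{-\nu}=\beta/4$ (Freedman, 1975).

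For Algorithm 1, represent forecasts by their values at multiples of $1/n$. Since $\int|g(z,y)|\,dy\le\int\|\psi(z,y)\|_1\,dy\le4$, we can take $G_0=4$ and $D_0=(1+\Lambda)\sqrt{n+1}$. The linear interpolant of $p(\cdot|x)$ lies in $\mathcal P$ and is uniformly within $\Lambda/n$ of $p(\cdot|x)$.

For the histogram variant, use cell probabilities as coordinates. Then $p(\cdot|x)\in\mathcal P$, and we can take $G_0=2k$ and $D_0=\sqrt2$.

In both cases, the regret bound at each $x$ yields
$$\mathbb E_i\langle S_{i-1},\xi_i\rangle/N_{i-1}\le C/\sqrt n .$$
Also, $\|\xi_i\|\le C/\delta$ and $\mathbb E_i\|\xi_i\|^2\le C/\delta$. For Algorithm 1, the latter follows from $\int K(v,y)^2p(y|x)\,dy\le(1+\Lambda)/\delta$. For the histogram variant it is immediate, since $\delta=1$.

By concavity of the square root,
$$N_i-N_{i-1}\le\zeta_i:=\frac{\langle S_{i-1},\xi_i\rangle}{N_{i-1}}+\frac{\|\xi_i\|^2}{2\sqrt{n/\delta}} .$$
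Since $n\delta\ge1$, we have $|\zeta_i|\le C\|\xi_i\|$ and $\mathbb E_i\zeta_i\le C/\sqrt{n\delta}$. Freedman's inequality and $\nu\le n\delta$ give $\|S_n\|\le N_n\le C\sqrt{n\nu/\delta}$ with probability at least $1-\beta/4$. A second application gives, with the same probability,
$$\sum_i\big(\mathbb E_i\langle\Theta,\xi_i\rangle-\langle\Theta,\xi_i\rangle\big)\le C\|\Theta\|\sqrt{n\nu/\delta}.$$
Adding $\langle\Theta,S_n\rangle\le\|\Theta\|\|S_n\|$ finishes the proof. ∎

**Proof of Theorem 4.2.** Fix a feasible $J'=[L,U]$ in (3.1) with $W':=W(J')\le R^*(\mathcal H)+1/n$. Let $\Theta$ represent the test of Lemma 5.1 at $J'$, as in Lemma A.3. We work on the intersection of the events in Theorem 4.1, (A.4) and Lemma A.4, which has probability at least $1-\beta$.

The intervals $z_i$ and $J'(X_i)$ lie in a common $\kappa$-box unless $X_i$ is irregular or one of them has $R_{X_i}$-value at least $\min R_{X_i}+\kappa$. By Markov's inequality, this exception has conditional probability at most
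$$b_i=\rho+\big(\mathcal E(J_i)+\mathcal E(J')\big)/\kappa .$$
If $\lambda_i<1/\alpha$, take expectations in Lemma 5.1 and use $M(J')\le\alpha$ to obtain
$$W_i-W'+\lambda_i(M_i-\alpha)\le\mathbb E_i\langle\Theta,\xi_i\rangle+C\delta^2+Cb_i/k^2.\tag{A.5}$$
If $\lambda_i\ge1/\alpha$, the left side equals $1-W'-\lambda_i\alpha\le0$ and $\xi_i=0$, so (A.5) still holds.

Both $\hat J$ and $J'$ have miscoverage at most $\alpha$. By (3.2),
$$\frac1n\sum_i\mathcal E(J_i)=\mathcal E(\hat J)\le W(\hat J)-R^*,\qquad\mathcal E(J')\le W'-R^*.$$
Average (A.5), apply (A.4) and Lemma A.4, and note that $\sqrt{\nu/(n\delta)}=\delta^2$. This gives
$$W(\hat J)-W'\le\frac{C}{k^2}\Big(\rho+\big(W(\hat J)-W'\big)+2(W'-R^*)\Big)+(CB)^{4k}\delta^2 .$$
For $k\ge k_0$ we have $C/k^2\le1/2$, so the term $W(\hat J)-W'$ on the right can be absorbed into the left. Since $1/n\le\delta^2=(\nu/n)^{2/5}$, (4.1) follows. ∎

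**Proof of Theorem 4.4.** Take $J'$ as above and $V$ from Lemma A.2(b). Use the admissible test $T=\mathbb P(y\in V)-\mathbf 1\{y\in z\}$. Since $z$ is optimal for $f$ among grid intervals,
$$\lambda\int Tf\le\mathbb E\,w(V)-w(z)\le w(z')-w(z)+C\log(2k)/k .$$
If $V$ contains every cell that meets $z'$, it covers the resampled outcome whenever $z'$ covers the original outcome $Y$. Therefore
$$\int Tp\ge\mathbb P(Y\in z'\mid X=x)-1/k-F_p(z).$$
These inequalities give (A.5) with $C\log(2k)/k$ in place of its last two terms. Average over $i$, and apply Theorem 4.1, (A.4) and Lemma A.4 with $\delta=1$. ∎

### A.3 Proofs for Results in Section 6

**Proof of Theorem 6.1.** *Construction.* Put $\tau=256\alpha/89\in[\alpha,0.72]$ and $u_0=167/256-\gamma$, so that
$$u_0+\gamma+\alpha/\tau=1 .$$
Let $q_0$ be the symmetric triangular density on $[0,1/4]$. Define
$$H_1(u)=\gamma\big(1-\cos(8\pi k(u-u_0))\big)\,\mathbf 1\{|u-u_0|\le1/8\},\qquad h_1=-H_1'.$$
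Then $|h_1|\le8\pi k\gamma<1/16$, and $h_1$ is $64\pi^2k^2\gamma$-Lipschitz.

Let $h_0$ vanish on $[0,1/4]$ and interpolate linearly through
$$(\tfrac14,0),\quad(\tfrac5{16},-\tfrac18),\quad(\tfrac7{16},\tfrac18),\quad(\tfrac{13}{16},\tfrac18),\quad(1,-\tfrac14).$$
Note that $h_0=1/8$ on the support of $h_1$. Take $h=h_1$ in families (a) and (b), and $h=h_0+h_1$ in family (c). Put $H(u)=\int_u^1h$ and
$$p_\pm=\tau(1\pm h)+\big(1-\tau\mp\tau H(0)\big)q_0 .$$
These are densities, and the coefficient of $q_0$ lies in $[1/4,1]$ because $|H(0)|\le1/32$. They are bounded by $9$, and in (b) and (c) they are $64$-Lipschitz.

For each $k$-set $A$, let $\pi_A$ have conditional density $p_{\chi_A(x)}$. Let $\pi_0$ have conditional density $p_0=(p_++p_-)/2=\tau+(1-\tau)q_0$.

*A narrow interval in the class.* For $u\ge1/4$, the interval $[0,u]$ has conditional miscoverage $\tau(1-u+\chi_A(x)H(u))$ under $\pi_A$. Take
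$$L=0,\qquad U(x)=u_0+\frac1{16k}\sum_{j\in A}x_j .$$
Both functions lie in $\mathcal H$. Since $4$ divides $k$, we have $\cos(8\pi k(U-u_0))=\chi_A$, so $\mathbb E[\chi_AH_1(U)]=-\gamma$. The difference $H-H_1$ is affine on the range of $U$, so it contributes nothing to $\mathbb E[\chi_AH(U)]$. Hence $[L,U]$ has width $u_0$ and miscoverage $\tau(1-u_0-\gamma)=\alpha$. In particular, $R^*(\mathcal H)\le u_0$.

*Properties of the families.* Let $G(y)=\int_0^y(p_\pm-\tau)$. With multiplier $1/\tau$, the function $R_x(l,u)$ equals $(G(l)-G(u))/\tau$ up to a constant. The function $G$ increases from $0$ on $[0,1/4]$, is at least $1/8$ on $[1/8,1]$, and equals $\mathrm{const}\mp\tau H$ on $[1/4,1]$.

In (a) and (b), $H(U)$ takes its minimum value $0$ when $\chi_A=1$ and its maximum value $2\gamma$ when $\chi_A=-1$. So $[L,U]$ minimizes $R_x$ pointwise and has miscoverage $\alpha$. This proves $R^*(\mathcal H)=R^*$.

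In (c), $H$ is strictly monotone between consecutive points of $1/4,\,3/8,\,7/8,\,1$, where its values are $4/128,\,5/128,\,-2/128,\,0$. The pointwise minimizers are thus $[0,b_\pm]$ with $b_+=7/8$ and $b_-=3/8$. Their overall miscoverage is $89\tau/256=\alpha$, so we may take $\lambda^*=1/\tau$.

Consider the box $[0,1/8]\times[b_\pm-1/16,\,b_\pm+1/16]$. The density has slope at least $16$ on the first factor and slope $-2\tau$ on the second. Outside the box, $R_x$ exceeds its minimum by at least $1/256$. Hence $\rho=0$.

*Separation from $\pi_0$.* Every interval satisfies $F_{p_0}(z)\le\tau w(z)+1-\tau$. Therefore every PI has
$$W+M/\tau\ge1\quad\text{under }\pi_0.\tag{A.6}$$
In contrast, a successful output has
$$W+M/\tau\le u_0+\gamma/2+\alpha/\tau=1-\gamma/2\quad\text{under }\pi_A.\tag{A.7}$$

*Statistical queries.* For a query $\varphi$, we have $\mathbb E_{\pi_A}\varphi-\mathbb E_{\pi_0}\varphi=\mathbb E[\chi_A\bar\varphi]$, where
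$$\bar\varphi(x)=\tfrac12\int\varphi(x,y)(p_+-p_-)(y)\,dy\in[-1,1].$$
By Parseval's identity, this difference exceeds $\vartheta$ in absolute value for at most $\vartheta^{-2}$ sets $A$.

Fix the learner's training randomness and answer its queries according to $\pi_0$. Treat the probability that its output at $x$ misses $y$ as one additional query. For all but $(q+1)/\vartheta^2$ sets $A$, every answer is valid for $\pi_A$. For these sets, (A.6) gives $W+M/\tau\ge1-\gamma/4$ under $\pi_A$, so the learner fails by (A.7). Averaging over $A$ and the training randomness gives
$$\frac{q+1}{\vartheta^2}\ge\frac12\binom dk\ge\frac12\Big(\frac dk\Big)^k\ge\frac{B^k}2 .$$

*Noisy parity.* Given a labeled point $(x,\sigma)$, draw $Y$ from $p_0+\sigma(p_+-p_-)$. This is a density because $|h|\le1/4$ and $|H(0)|\le1/32$. Fair labels produce $\pi_0$, and noisy parity labels produce $\pi_A$. Run the learner, and estimate $W+M/\tau$ to within $\gamma/8$ from $O((\alpha\gamma)^{-2})$ fresh points. By (A.6) and (A.7), this distinguishes the two cases with constant advantage. ∎

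**Proof of Theorem 6.2.** Let $\gamma=c_1n^{-1/5}$, $m=\lfloor\gamma^{-2}\rfloor$ and $h(v)=(\gamma-|v|)_+$. For $a$ near $\sqrt\alpha/2$, define
$$p_\pm(y)=4\min\{y,1-y\}\pm\big(h(y-1+a)-h(y-a)\big).$$
For large $n$, these are unimodal densities whose slopes have magnitude between $3$ and $5$. Their superlevel sets at height $4a$ are
$$z_\pm=[a\pm\gamma/5,\ 1-a\pm\gamma/5].$$
By reflection, the two sets have the same miscoverage. It is continuous in $a$ and equals $4a^2+O(\gamma)$, so we can choose $a$ to make it exactly $\alpha$.

Let $X$ be uniform on $\{1,\dots,m\}$, and let $\phi(j)=(\mathbf e_0+\mathbf e_j)/\sqrt2$ for orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m$. For $\sigma\in\{\pm1\}^m$, give $Y$ the density $p_{\sigma_j}$ when $X=j$. Then we may take $\lambda^*=1/(4a)$, and the optimal PI is $j\mapsto z_{\sigma_j}$. Its endpoint functions have squared norm at most $2(1+m\gamma^2/25)<4$, so $R^*(\mathcal H)=R^*$. Moreover,
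$$R_j(z)-\min R_j=\lambda^*\int_{z\triangle z_{\sigma_j}}|p_{\sigma_j}-4a|\,dy.\tag{A.8}$$
An interval outside the box $[0,\frac12)\times(\frac12,1]$ misses the whole part of $z_{\sigma_j}$ on one side of $1/2$. Hence $\rho=0$ for some $\kappa=\kappa(\alpha)$.

Estimate $\sigma_j$ by the sign of $l-a$, where $l$ is the lower endpoint of $\hat J(j)$ and ties are broken arbitrarily. If this estimate is wrong, the symmetric difference in (A.8) contains an interval of length $\gamma/5$ adjacent to the optimal lower endpoint. The value of (A.8) is then at least $c\gamma^2$. Let $\Delta\in[0,1]$ be the fraction of wrong signs, averaged over the randomness used at prediction time. Then $\mathcal E(\hat J)\ge c\gamma^2\Delta$.

Changing one coordinate of $\sigma$ changes the law of the sample by a Kullback–Leibler divergence of at most $Cn\gamma^3/m\le Cc_1^5$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/10$. For uniformly random $\sigma$, each sign is therefore wrong with probability at least $0.45$. It follows that
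$$\mathbb P(\Delta\ge0.1)\ge0.35/0.9>1/3,$$
and the same bound holds for some fixed $\sigma$. On this event, (3.2) shows that either $M(\hat J)>\alpha$ or $W(\hat J)-R^*\ge c\gamma^2/10$. ∎
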